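\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[title]{appendix}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{The}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\rr}{\boldsymbol{r}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\scrC}{\mathscr{C}}
\newcommand{\scrI}{\mathscr{I}}
\newcommand{\scrK}{\mathscr{K}}
\newcommand{\scrL}{\mathscr{L}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\title{A Direct Proof of the Lower Bound on the Representation Complexity of Antisymmetric Tensor Product Functions}
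\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tensor product functions (TPFs) are a standard format for high-dimensional problems. Wang, Hu, and Liu showed that a nonzero antisymmetric TPF in $N$ variables has at least $\binom{N}{\lfloor N/2\rfloor}=\Theta(2^N/\sqrt N)$ terms. Their proof passes to coefficient tensors, reduces these to the determinant tensor, and quotes a bound on its rank. We give a self-contained proof in one paragraph. It evaluates the function at points formed from the coordinates of a single point where it is nonzero, and it uses no basis, coefficient tensor, or determinant. The same paragraph covers tensor neural networks and gives the optimal bound for tensor trains.
\end{abstract}

\section{Introduction}

The unknown in a high-dimensional differential equation or eigenvalue problem is usually too large to store on a grid. One remedy \cite{BM} is to approximate it by a tensor product function (TPF),
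\begin{equation}\label{eq:tpf}
f(\rr_1,\dots,\rr_N)=\sum_{i=1}^p\psi_{i1}(\rr_1)\cdots\psi_{iN}(\rr_N),
\end{equation}
whose factors are either expanded in a finite basis or, in a tensor neural network (TNN) \cite{WJX}, computed by neural networks. The format is economical as long as $p$ is small.

Fermionic wave functions, however, are antisymmetric. Wang, Hu, and Liu \cite[Corollaries 3.1--3.3]{WHL} proved that if a nonzero function \eqref{eq:tpf} with factors in a finite-dimensional space is antisymmetric, then
\begin{equation}\label{eq:main}
p\ge\binom{N}{\lfloor N/2\rfloor}=\Theta\left(\frac{2^N}{\sqrt N}\right).
\end{equation}
Their argument has two parts. The first is a reduction in five steps: products of basis functions are independent; the rank of $f$ equals that of its coefficient tensor; this tensor is antisymmetric; it can be truncated to a multiple of an antisymmetric basis tensor; and each basis tensor has the rank of the determinant tensor. The second part supplies the exponential growth. It is a quoted lower bound of Derksen \cite[Section 8]{Der} for the rank of the determinant tensor, which he obtained by flattening that tensor into a matrix. The same matrix occurs in earlier work of Nisan \cite{Nis}.

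This reduction followed by Derksen's flattening is the simplest earlier proof of \eqref{eq:main} that we know. Other work strengthens the second part at the price of a longer argument. Houston, Goucher, and Johnston \cite{HGJ} improve the bound by one for $N\ge4$. Han, Ju, and Kim \cite{HJK} reach $N^N/N!$ through recursive Koszul flattenings and representation theory. These results concern the determinant tensor, so a reduction is still needed to apply them to TPFs.

\medskip
\textbf{Contributions.} We replace both parts by a single step. If $f(\ba)\ne0$, then substituting $k$ of the $N$ coordinates of $\ba$ for the first $k$ variables of $f$ gives $\binom Nk$ linearly independent functions. The only outside fact needed is that the span of $p$ vectors contains at most $p$ independent ones. The factors may be arbitrary functions on an arbitrary set, so TNNs need no separate analysis. The proof also determines the least ranks of an antisymmetric tensor train, a format left for future study in \cite[Section 4]{WHL}.

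The ingredients are classical. When $f$ is the determinant tensor, our count is that of Nisan and Derksen. The diagonal pattern \eqref{eq:diag} below is the one in Lov\'asz's proof of the two families theorem \cite{Lov}, and the dimension of a span of partial evaluations is known in algebraic complexity as the evaluation dimension \cite{FS}. The simplification comes from finding this pattern directly among the values of an arbitrary antisymmetric function.

\medskip
\textbf{Organization.} Section~\ref{sec:pre} fixes the definitions. Section~\ref{sec:main} contains the proof and its consequences, and Section~\ref{sec:end} concludes. Appendix~\ref{sec:app}, which the proof does not use, shortens the argument for the stronger bound of \cite{HJK}.

\medskip
\textbf{Notations.} Functions take values in $\C$. We assume $N\ge2$, since \eqref{eq:main} is trivial for $N=1$. We write $[N]:=\{1,\dots,N\}$ and $S^c:=[N]\setminus S$. For $\ba=(\ba_1,\dots,\ba_N)$ and $S\subseteq[N]$, the symbol $\ba_S$ stands for the list of the $\ba_s$ with $s\in S$, in increasing order of $s$.

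\section{Preliminaries}\label{sec:pre}

\subsection{Tensor Product Function and Tensor Neural Network}

\begin{Def}[TPF and TPF rank]
Let $\calF$ be a vector space of functions on a set $\Omega$. A function $f$ on $\Omega^N$ is a TPF over $\calF$ if it has a representation \eqref{eq:tpf} with all $\psi_{ij}\in\calF$. The least possible $p$ is its TPF rank, $\rank_{\calF}(f)$.
\end{Def}

For $\Omega\subseteq\R^d$ and $\rr_j=(r_{j1},\dots,r_{jd})$, a TNN is a function
\begin{equation}\label{eq:tnn}
f_{\btheta}(\rr_1,\dots,\rr_N)=\sum_{i=1}^p\prod_{j=1}^N\left(\prod_{\ell=1}^d\psi_{ij\ell}(r_{j\ell};\btheta_{j\ell})\right),
\end{equation}
where $\psi_{ij\ell}(\cdot\,;\btheta_{j\ell})$ is the $i$-th output of a neural network with parameters $\btheta_{j\ell}$.

\subsection{Antisymmetric Functions}

\begin{Def}[Antisymmetry]
A function on $\Omega^N$ is antisymmetric if swapping any two arguments multiplies its value by $-1$.
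\end{Def}

Rearranging the arguments of such a function changes at most the sign of its value. If two arguments are equal, the value is its own negative and hence zero.

\section{Main results}\label{sec:main}

\subsection{Representation Complexity of Antisymmetric Tensor Product Functions}

\begin{The}\label{the:main}
Let $\psi_{ij}$ be arbitrary functions on a set $\Omega$. If the function $f$ in Eq.~\eqref{eq:tpf} is nonzero and antisymmetric, then $p\ge\binom Nk$ for every $1\le k<N$.
\end{The}

\begin{proof}
Choose $\ba\in\Omega^N$ with $f(\ba)\ne0$, and let $S,T$ range over the $k$-element subsets of $[N]$. If $S=T$, the list $(\ba_S,\ba_{T^c})$ is a rearrangement of $\ba$. If $S\neq T$, there is an $s\in S\setminus T$, and the list contains $\ba_s$ twice. Hence
\begin{equation}\label{eq:diag}
f(\ba_S,\ba_{T^c})\ne0\quad\Longleftrightarrow\quad S=T.
\end{equation}
The $\binom Nk$ functions $f(\ba_S,\cdot)$ are therefore linearly independent, since each is nonzero at a point where all the others vanish. By Eq.~\eqref{eq:tpf}, they lie in the span of the $p$ functions $\psi_{i,k+1}(\rr_{k+1})\cdots\psi_{iN}(\rr_N)$. Thus $p\ge\binom Nk$.
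\end{proof}

Taking $k=\lfloor N/2\rfloor$ gives the main theorem of \cite{WHL} with the same explicit bound. As there, the asymptotic form follows from Stirling's formula.

\begin{cor}\label{cor:main}
Let $\calF$ be a vector space of functions on $\Omega$, of any dimension. Every nonzero antisymmetric TPF $f$ over $\calF$ satisfies
$$\rank_{\calF}(f)\ge\binom N{\lfloor N/2\rfloor}=\Theta\left(\frac{2^N}{\sqrt N}\right).$$
\end{cor}

\begin{remark}
A tensor in $\bigotimes^N\C^K$ is a function on $\{1,\dots,K\}^N$, and its canonical polyadic rank is its TPF rank over $\C^K$. So the lower bounds for antisymmetric tensors \cite[Corollary 3.2]{WHL} and for the determinant tensor \cite{Der}, which were steps in the earlier proof, are special cases of Corollary~\ref{cor:main}.
\end{remark}

\begin{remark}
As in the proofs of \cite{WHL}, functions here are defined pointwise. The theorem also holds for Lebesgue measurable factors when $f$ is antisymmetric only almost everywhere and is nonzero on a set of positive measure. To see this, put $\Psi:=(\psi_{ij})_{i,j}:\Omega\to\C^{pN}$, and delete from $\Omega$ the null set on which $\Psi$ lies outside its essential range. The sum of $f$ and its image under a swap is a continuous function of $(\Psi(\rr_1),\dots,\Psi(\rr_N))$. If this sum were nonzero at a remaining point, it would be nonzero on a product of sets of positive measure. Hence $f$ is pointwise antisymmetric on the smaller domain, where it is still nonzero.
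\end{remark}

\subsection{Representation Complexity of Antisymmetric Tensor Neural Networks and Tensor Trains}

The next statement contains \cite[Corollaries 3.4 and 3.5]{WHL}.

\begin{cor}
If the TNN in Eq.~\eqref{eq:tnn} is nonzero and antisymmetric, then its TPF rank, and hence $p$, is at least $\binom N{\lfloor N/2\rfloor}$. This holds for all architectures, activation functions, and parameters.
\end{cor}

\begin{proof}
The bracket in Eq.~\eqref{eq:tnn} is a function of $\rr_j$ alone, so Corollary~\ref{cor:main} applies.
\end{proof}

A tensor train \cite{Ose} in the variables $\rr_1,\dots,\rr_N$ is a product $f=\bG_1(\rr_1)\cdots\bG_N(\rr_N)$ of matrix-valued functions $\bG_k:\Omega\to\C^{p_{k-1}\times p_k}$, where $p_0=p_N=1$. For the determinant, the following result is due to Nisan \cite{Nis}, in the language of algebraic branching programs.

\begin{cor}\label{cor:tt}
A nonzero antisymmetric tensor train satisfies $p_k\ge\binom Nk$ for every $1\le k<N$. If $\Omega$ has at least $N$ points, some such tensor train attains all these bounds.
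\end{cor}

\begin{proof}
The independent functions $f(\ba_S,\cdot)$ from the proof of Theorem~\ref{the:main} lie in the span of the $p_k$ entries of $\bG_{k+1}(\rr_{k+1})\cdots\bG_N(\rr_N)$. For equality, choose $\bv:\Omega\to\C^N$ whose values span $\C^N$. Let $\bG_k(\rr)$ be the matrix, acting on row vectors in the standard bases, of the map $\omega\mapsto\omega\wedge\bv(\rr)$ from $\Lambda^{k-1}\C^N$ to $\Lambda^k\C^N$. Then $p_k=\binom Nk$, and the product is the nonzero Slater determinant $\det(\bv(\rr_1),\dots,\bv(\rr_N))$.
\end{proof}

\section{Conclusion and Discussion}\label{sec:end}

The bound \eqref{eq:main} rests on two properties of $f$: it vanishes when two arguments coincide, and it is nonzero at every rearrangement of some point. The signs play no further role. For example, the bound holds equally for nonzero symmetric functions that vanish when two arguments coincide.

Corollary~\ref{cor:tt} shows that tensor trains in the particle coordinates also need exponential rank. It shows too that $\binom N{\lfloor N/2\rfloor}$ is the most one can obtain by splitting the variables into two groups. The stronger bound in Appendix~\ref{sec:app} uses both the signs and the separation of all $N$ variables. Like the results of \cite{WHL}, ours concern exact antisymmetry and give no quantitative estimate of approximation errors.

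\begin{appendices}
\section{A Shorter Proof of the Stronger Bound}\label{sec:app}

For the determinant tensor, the next bound is due to Han, Ju, and Kim \cite[Theorem 4.2]{HJK}. The operator $\scrK$ below and its factorization are theirs. They prove that the factors are injective by means of Pieri's formula, highest weight vectors, and Schur's lemma. We use one commutator identity instead, a standard $\mathfrak{sl}_2$ device (compare \cite{Pro}).

\begin{The}
Under the assumptions of Theorem~\ref{the:main}, $p\ge N^N/N!$.
\end{The}

\begin{proof}
Give $\Lambda^j:=\Lambda^j\C^N$ its standard inner product, and let $\scrC_s:=\be_s\wedge\cdot$ for $s\in[N]$. With $\scrI$ the identity, these operators satisfy the usual relations
\begin{equation}\label{eq:car}
\scrC_s^*\scrC_t=\delta_{st}\scrI-\scrC_t\scrC_s^*,\qquad\sum_s\scrC_s\scrC_s^*=j\scrI\ \text{ on }\Lambda^j.
\end{equation}
Scale $f$ so that $f(\ba)=1$ for some $\ba$. On $H:=\Lambda^0\otimes\cdots\otimes\Lambda^{N-1}$, define
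$$\scrK:=\sum_{s_1,\dots,s_N\in[N]}f(\ba_{s_1},\dots,\ba_{s_N})\,\scrC_{s_1}\otimes\cdots\otimes\scrC_{s_N}=\sum_{i=1}^p\bigotimes_{j=1}^N(\bv_{ij}\wedge\cdot),$$
where $\bv_{ij}:=\sum_s\psi_{ij}(\ba_s)\be_s$. On $\Lambda^{j-1}$, the wedge product with a nonzero vector has rank $\binom{N-1}{j-1}=\frac{N-j+1}N\dim\Lambda^{j-1}$, as one sees by extending the vector to a basis. Therefore
$$\rank\scrK\le p\,\frac{N!}{N^N}\dim H,$$
and it suffices to show that $\scrK$ is injective.

Let $\scrL:=\sum_s\scrC_s^*\otimes\scrC_s$. By Eq.~\eqref{eq:car},
\begin{align*}
\scrL^*\scrL-\scrL\scrL^*
&=\sum_{s,t}\left(\scrC_t\scrC_s^*\otimes\scrC_t^*\scrC_s-\scrC_s^*\scrC_t\otimes\scrC_s\scrC_t^*\right)\\
&=\sum_s\left(\scrC_s\scrC_s^*\otimes\scrI-\scrI\otimes\scrC_s\scrC_s^*\right),
\end{align*}
which is the identity on $\Lambda^j\otimes\Lambda^{j-1}$. For $u$ in this space we get $\|\scrL u\|^2=\|u\|^2+\|\scrL^*u\|^2$. Hence $\scrL:\Lambda^j\otimes\Lambda^{j-1}\to\Lambda^{j-1}\otimes\Lambda^j$ is injective.

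Now let $0\ne h\in H$ and $\omega:=\be_N\wedge\cdots\wedge\be_1$. Start from $\omega\otimes h$, and call its first factor auxiliary. For $j=N,N-1,\dots,1$ in turn, apply $\scrL$ to the auxiliary factor and the $j$-th factor of $H$. Just before step $j$ these two factors are $\Lambda^j$ and $\Lambda^{j-1}$, so every step is injective. Thus
$$\sum_{s_1,\dots,s_N}\left(\scrC_{s_1}^*\cdots\scrC_{s_N}^*\omega\right)\otimes\left(\scrC_{s_1}\otimes\cdots\otimes\scrC_{s_N}\right)h\ne0.$$
The first bracket is the scalar $\langle\be_{s_N}\wedge\cdots\wedge\be_{s_1},\omega\rangle$. It is the sign of $(s_1,\dots,s_N)$ if this list is a permutation and is zero otherwise, so it equals $f(\ba_{s_1},\dots,\ba_{s_N})$. The sum is therefore $\scrK h$, and $\scrK$ is injective.
\end{proof}
\end{appendices}

\end{document}
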